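\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{When Can a Critic Be Used as a Process Reward?\\ Exact Conditions for Monotonic Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A critic trained on completions of reasoning steps can supply advantages, as in Direct Advantage Policy Optimization (DAPO), or its values can be aggregated into a process reward. The second use is widely regarded as prone to reward hacking. We determine when it is safe, for terminal rewards in $[0,1]$ and unrestricted policies. With deterministic transitions, call an aggregation rule safe if, for every sequentially calibrated critic and every partial response, no increasing reweighting by the rule lowers the true reward. This covers KL-regularized reinforcement learning (RL), best-of-$N$ and filtering. We prove that a rule is safe if and only if it never prefers a continuation whose values all lie below those of another. For continuous monotone rules, this says that repeating the last value must leave the score unchanged. With stochastic transitions and an exact critic, a continuous rule is safe for KL-regularized RL if and only if it is, up to scale and shift, the critic's value at a randomized stopping time. Finally, we show that for inexact critics the reward can be the safer use. With deterministic transitions, every safe, continuous, order-independent rule loses at most $4\varepsilon$ under a uniform critic error $\varepsilon$, at any horizon. In contrast, there are calibrated critics with arbitrarily small uniform error for which one DAPO update, with a small KL coefficient and a long horizon, lowers the reward from $1/2$ to nearly $0$. RL on the minimum of the same critic raises it to nearly $1$.
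\end{abstract}

\section{Introduction}

Step-level training of large language models often begins by sampling completions from each reasoning step and fitting a critic to their success rate \cite{shepherd,dapo}. Methods differ in what they do next. Some treat the step values as a process reward model (PRM) and optimize their sum, product or minimum \cite{shepherd,lightman,pure}. Direct Advantage Policy Optimization (DAPO), due to Liu et al.\ \cite{dapo}, compares the values of sibling steps and updates the policy at each state separately.

Liu et al.\ prove that DAPO never lowers the value of the reference policy when its critic is exact. In their Remark 3.1 they advise against the PRM route, because it changes the objective and invites manipulation of the number of steps. This leaves three questions. Is the number of steps the only thing that can be exploited? Which process rewards enjoy the guarantee that DAPO has? And which use of the critic is safer once the critic is imperfect?

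We answer these questions for terminal rewards in $[0,1]$ and unrestricted policies. The difficulty is that almost every aggregation rule ranks some bad responses above some good ones, so safety cannot be established response by response. It comes from the martingale property of the critic, which limits how much probability the misranked responses can carry. Our contributions are as follows.

\begin{itemize}
\item \textbf{A characterization of all safe rules.} For deterministic transitions and sequentially calibrated critics, we give a necessary and sufficient condition for a rule to be safe under every increasing reweighting and from every partial response (Theorem \ref{thm:main}). The rule is arbitrary, and the critic need not be accurate. Among continuous monotone rules, sensitivity to a repeated last value is the only obstruction (Corollary \ref{cor:classes}).

\item \textbf{A bound on over-optimization.} In the same setting, starting from the prompt, the true reward keeps pace with scores such as the minimum and the mean. The winner of best-of-$N$ earns at least the score of the runner-up in expectation (Theorem \ref{thm:tail}).

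\item \textbf{A characterization for stochastic transitions.} With an exact critic, the continuous rules that are safe for KL-regularized RL are exactly the values of the critic at randomized stopping times, up to scale and shift (Theorem \ref{thm:stoch}). A padded sum qualifies and the minimum does not.

\item \textbf{A reversal for inexact critics.} For deterministic transitions, safe continuous order-independent rules tolerate uniform critic error with no dependence on the horizon (Theorem \ref{thm:robust}). DAPO does not, even when the critic is also calibrated (Theorem \ref{thm:mirror}).
\end{itemize}

\subsection{Related Work}

\paragraph{Process rewards} Gao et al.\ \cite{gao} observe that summed step rewards are exploited by repeating steps. Cheng et al.\ \cite{pure} propose the minimum as a remedy, and Setlur et al.\ \cite{setlur} propose rewarding advantages. Attacks on learned PRMs and the effect of their errors are studied in \cite{tiwari,li}. The closest theoretical work is by Jia, Rakhlin and Xie \cite{jia}. They show that the advantage function of any policy is a process reward with the correct optimum, whereas a $Q$-function can fail to be one. We classify rules that depend on the whole sequence of values, by whether they improve on the reference policy.

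\paragraph{Shaping and policy improvement} Ng, Harada and Russell \cite{ng} characterize the shaping terms that preserve optimal policies. Skalse et al.\ \cite{skalse} show that preserving the order of all stochastic policies leaves essentially no freedom. We ask only for improvement over the reference policy, and this admits rewards that do not telescope. Efroni et al.\ \cite{efroni} prove improvement for $\kappa$-greedy policies, which correspond to a geometric stopping time. The sufficiency half of Theorem \ref{thm:stoch} extends that idea, and the necessity half shows that stopping times exhaust the possibilities. Padding an episode to remove length bias appears in imitation learning \cite{kostrikov}.

\paragraph{Inexact critics} It is classical that greedy improvement can amplify value errors by the horizon \cite{ndp}. Xu et al.\ \cite{xu} analyze the response-level analogue of the DAPO regression, including its finite-sample error. In our example the critic is calibrated as well as uniformly accurate, and every nonzero advantage that it reports has the wrong sign.

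\paragraph{Techniques} Lemma \ref{lem:key} follows the pathwise approach to martingale inequalities \cite{acciaio,bn}. Its special case for the running maximum is Doob's maximal inequality. The construction in Theorem \ref{thm:mirror} borrows the mechanism of Burke's output theorem for queues \cite{burke}, in a form resembling a box-ball carrier of finite capacity \cite{tm}.

\section{Preliminaries}

\paragraph{Step-level MDP} An \emph{instance} is a finite tree of states with root $s_0$. An action is a reasoning step, and the reference policy $\piref$ gives positive probability to every available action. Transitions are deterministic except in Section \ref{sec:stoch}. A response ends at a leaf $s_T$ after a variable number $T\ge1$ of steps and receives a reward $r\in[0,1]$. We write $\Pp,\E$ for the law and expectation under $\piref$, and $\E_\pi$ for the expectation under $\pi$. Put
\[
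V^\pi(s)=\E_\pi[r\mid s],\qquad V=V^{\piref},\qquad V_t=V(s_t),\qquad p=V(s_0).
\]
Under $\piref$, the sequence $V_t$ is a martingale with $V_T=r$.

\paragraph{Critics} A critic is a function $c$ from states to $[0,1]$. It is \emph{exact} if $c=V$. A \emph{word} is a finite sequence of numbers in $[0,1]$. Juxtaposition denotes concatenation, and $a^j$ is the word consisting of $j$ copies of $a$. A response produces the word $C=(c_1,\dots,c_T)$, where $c_t=c(s_t)$. A word $u$ \emph{occurs} if $\Pp(C=u)>0$.

\begin{definition}[Sequential calibration]
A critic is \emph{calibrated} if, for every nonempty word $u$ with last entry $a$,
\[
\E[r\mid C=u]=a\qquad\text{and}\qquad \E[r\mid C\text{ strictly extends }u]=a
\]
whenever the conditioning event has positive probability.
\end{definition}

\begin{remark}
The exact critic is calibrated. So is $\E[r\mid\varphi(s_t)]$, for any representation $\varphi$ that determines its own earlier values and whether the response has ended. This critic minimizes the population cross-entropy loss over functions of $\varphi$, and it may be far from $V$. Calibration is required conditionally on the root, and hence separately for each prompt.
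\end{remark}

A nonempty word is \emph{proper} if it is constant from its first entry in $\{0,1\}$ onward. For a calibrated critic, every occurring word and each of its nonempty suffixes is proper, because a value of $0$ or $1$ determines $r$.

\paragraph{Scores and selections} A \emph{score} is any real function $F$ of nonempty words. The root may be a partial response, with a \emph{history} $w$ of critic values for the steps already completed. A continuation then receives $F(wC)$. The history is empty when the root is a prompt. We allow every history and assume nothing about its accuracy. In particular its last entry need not equal $p$, as happens even for an exact critic when the root lies inside a step.

A \emph{selection} is a policy whose law on responses is
\begin{equation}\label{eq:selection}
\pi_g(y)\ \propto\ \piref(y)\,g\big(F(wC(y))\big),
\end{equation}
where $g\ge0$ is nondecreasing and the normalizer is positive. The maximizer of the KL-regularized objective
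\begin{equation}\label{eq:rl}
\E_\pi\Big[F(wC)-\beta\sum_{t=0}^{T-1}\KL\big(\pi(\cdot|s_t),\piref(\cdot|s_t)\big)\Big],\qquad\beta>0,
\end{equation}
is the selection with $g(z)=e^{z/\beta}$. We call this maximizer \emph{RL on $F$}. Best-of-$N$ with uniform tie-breaking is also a selection, as is the filter $\Pp(\,\cdot\mid F(wC)>x)$. The score takes finitely many values on an instance, so every selection is a mixture of such filters.

\begin{definition}[Safety]
A score $F$ is \emph{safe} if $V^{\pi_g}(s_0)\ge p$ for every instance, calibrated critic, history and selection.
\end{definition}

\section{The Critic as a Process Reward}

\subsection{Safe Scores}

Call $F$ \emph{separated} if, for every word $w$ and all proper words $u,u'$ of any lengths,
\begin{equation}\label{eq:sep}
\max u<\min u'\quad\Longrightarrow\quad F(wu)\le F(wu').
\end{equation}
This forbids only the most blatant misrankings. It says nothing directly about two continuations whose ranges overlap. Nevertheless it is all that safety requires.

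\begin{theorem}[Characterization]\label{thm:main}
For deterministic transitions and any score $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is safe.
\item[(ii)] $V^{\pi_g}(s_0)\ge p$ for every instance, history and selection when the critic is exact.
\item[(iii)] $F$ is separated.
\end{enumerate}
\end{theorem}

All proofs are in the Appendix. Sufficiency rests on the following inequality.

\begin{lemma}\label{lem:key}
Fix an instance with a calibrated critic, a real number $m$ and a set $U$ of words. Call a nonempty word \emph{low} if all its entries are at most $m$, and \emph{high} if all exceed $m$. Suppose that $vu\in U$ implies $vu'\in U$ whenever $v$ is a possibly empty word, $u$ is low, $u'$ is high, and both $vu$ and $vu'$ occur. Then:
\begin{enumerate}
\item[(0)] if no occurring low word is in $U$, then $\E[(r-m)\one\{C\in U\}]\ge0$;
\item[(1)] if every occurring high word is in $U$, then $\E[(r-m)\one\{C\in U\}]\ge p-m$.
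\end{enumerate}
At least one of these two cases applies.
\end{lemma}

For a fixed length $H$, every coordinatewise increasing set satisfies the hypothesis. Taking $m=p$ shows that $\mathrm{Cov}\big(M_H,G(M_1,\dots,M_H)\big)\ge0$ for every finitely supported martingale $M$ in $[0,1]$ and every coordinatewise nondecreasing $G$. No Markov or association property is needed.

The next lemma supplies the counterexamples.

\begin{lemma}\label{lem:hack}
In each case below there is an instance with deterministic transitions, an exact critic and history $w$ on which the stated selection has value less than $p$.
\begin{enumerate}
\item[(a)] If $a<b$ and $F(wa^j)>F(wb^k)$ with $j,k\ge1$: RL on $F$ for every $\beta$, and best-of-$N$ for every $N\ge2$.
\item[(b)] If $u$ is proper, $\max u<m\le1$ and $F(wu)>F(wm)$: RL on $F$ for all small $\beta$.
\item[(c)] If $u$ is proper, $0\le m<\min u$ and $F(wu)<F(wm)$: a filter.
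\end{enumerate}
\end{lemma}

These instances use rewards in $[0,1]$. Splitting each leaf into a correct and an incorrect leaf with the same critic value turns them into instances with binary rewards and a calibrated critic.

Call a score continuous, monotone or symmetric if its restriction to each $[0,1]^T$ is continuous, coordinatewise nondecreasing or invariant under permutations, respectively.

\begin{corollary}\label{cor:classes}
Let $F$ be continuous.
\begin{enumerate}
\item[(a)] A monotone $F$ is safe if and only if $F(waa)=F(wa)$ for every word $w$ and every $a\in[0,1]$.
\item[(b)] A symmetric $F$ is safe if and only if $F(u)=f(\min u,\max u)$ with $f$ nondecreasing in both arguments.
\item[(c)] A weighted sum $F=\sum_{t\le T}\gamma_{T,t}c_t$ is safe if and only if there are $h_0\ge h_1\ge\dots\ge0$ with
\[
F=\sum_{t=1}^{T-1}(h_{t-1}-h_t)\,c_t+h_{T-1}\,c_T .
\]
\item[(d)] If $F=\psi(c_1)+\sum_{t<T}\rho(c_t,c_{t+1})$ is safe, then $\rho(a,b)=\phi(b)-\phi(a)$ for some function $\phi$.
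\end{enumerate}
In (a), (b) and (c), an unsafe score already fails under RL with an exact critic.
\end{corollary}

Part (a) confirms the concern of Liu et al.\ about the number of steps. It also shows that, for continuous monotone scores and calibrated critics, nothing else can go wrong. Part (c) gives a repair of the plain sum when lengths are at most $H$. The choice $h_t=\max\{1-t/H,0\}$ yields the \emph{padded sum}
\begin{equation}\label{eq:padded}
\frac1H\Big(\sum_{t=1}^Tc_t+(H-T)\,c_T\Big).
\end{equation}

\begin{remark}[Binary rewards]
Suppose that $r\in\{0,1\}$, $p>0$ and the critic is exact. If \eqref{eq:sep} holds with strict inequality, as it does for \eqref{eq:padded} on words of length at most $H$, then every response of maximal score is correct. Indeed, an incorrect response has only zero values after its last state of positive value. Continuing from that state through children of nondecreasing value gives a larger score.
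\end{remark}

\subsection{Over-Optimization}

For scores on the same scale as the critic, the score attained is itself a guarantee. Call $F$ a \emph{running mean} if $F(a)=a$ and $F(wa)$ lies between $F(w)$ and $a$ for every nonempty $w$. The arithmetic and geometric means are examples.

\begin{theorem}\label{thm:tail}
Let the transitions be deterministic, the critic calibrated and the history empty. Let $F$ be a running mean, or a safe score with $\min u\le F(u)\le\max u$ for all $u$. Then:
\begin{enumerate}
\item[(a)] $\E[r\mid F(C)>x]\ge\max\{p,x\}$ whenever $\Pp(F(C)>x)>0$. In particular every selection has value at least $p$.
\item[(b)] For $N\ge2$, best-of-$N$ has value at least $\E\max\{p,F_{(2)}\}$, where $F_{(2)}$ is the second largest of the $N$ scores.
\item[(c)] RL on $F$ gives a policy $\pi$ with $V^\pi(s_0)\ge\max\{p,\ \E_\pi F(C)-\beta\}$.
\end{enumerate}
\end{theorem}

Thus the proxy never exceeds the true reward by more than $\beta$, however far the policy moves from $\piref$. The arithmetic mean has an intermediate status. It improves the value of every prompt by Theorem \ref{thm:tail}, but it can lower the value of a partial response by Corollary \ref{cor:classes}(a).

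\subsection{Stochastic Transitions}\label{sec:stoch}

Now let an action lead to a random next state, as a tool call does. The maximizer of \eqref{eq:rl} cannot reweight these outcomes, so it no longer has the form \eqref{eq:selection}. Call $F$ a \emph{stopped score} if
\begin{equation}\label{eq:stopped}
F(c_1,\dots,c_T)=b+h(\emptyset)\,c_1+\sum_{t=1}^{T-1}h(c_1,\dots,c_t)\,(c_{t+1}-c_t)
\end{equation}
for a constant $b$ and a function $h$ with $0\le h(wa)\le h(w)$ for all $w$ and $a$. If $b=0$ and $h(\emptyset)=1$, this is the average of $c_{\min\{\tau,T\}}$ over a randomized stopping time $\tau$ that exceeds $t$ with probability $h(c_1,\dots,c_t)$.

\begin{theorem}\label{thm:stoch}
For a continuous score $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every instance with possibly stochastic transitions, every history and every $\beta>0$, RL on $F$ with the exact critic has value at least $p$.
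\item[(ii)] $F$ is a stopped score.
\end{enumerate}
In that case the resulting policy $\pi$ satisfies $V^\pi(s)\ge V(s)$ at every state, and
\begin{equation}\label{eq:gain}
h(w)\big(V^\pi(s_0)-p\big)\ \ge\ \E_\pi F(wC)-\E F(wC)\ \ge\ \beta\,\E_\pi\sum_{t<T}\KL\big(\pi(\cdot|s_t),\piref(\cdot|s_t)\big).
\end{equation}
\end{theorem}

When $h(\emptyset)\le1$, \eqref{eq:gain} shows that the KL-regularized \emph{true} objective also improves, which is the guarantee proved for DAPO in \cite{dapo}.

\begin{remark}
The minimum fails here even with binary rewards. Suppose that one action leads to a state of value $0.5$ followed by a fair lottery, and another ends at once with success probability $0.4$. Their expected minima are $0.25$ and $0.4$, so RL favors the worse action. The stopped score with $h(\emptyset)=1$ and $h(w)=\min w$ is a safe substitute. It pays the critic's value at the first step that falls below a uniformly random threshold, or the last value if no step does.
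\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{Deterministic, calibrated critic, all selections} & Stochastic, exact critic, RL\\
Score & Empty history & Every history & Every history\\
\midrule
Sum, product & no & no & no\\
Arithmetic or geometric mean & yes & no & no\\
Minimum, maximum & yes & yes & no\\
Padded sum, last value & yes & yes & yes\\
\bottomrule
\end{tabular}
\caption{\textbf{Which scores never lower the true reward}, by Theorems \ref{thm:main}, \ref{thm:tail} and \ref{thm:stoch}.}
\end{table}

\section{Inexact Critics}

We return to deterministic transitions and compare the two uses of a critic with errors $e_t=c_t-V_t$.

\subsection{Use as a Reward}

\begin{theorem}\label{thm:robust}
Let $F$ be safe, continuous and symmetric. If $|c(s)-V(s)|\le\varepsilon$ at every state, then every selection, from every history, satisfies
\[
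V^{\pi_g}(s_0)\ge p-4\varepsilon .
\]
For $F=\min$ and an arbitrary critic,
\begin{equation}\label{eq:min}
V^{\pi_g}(s_0)\ge p-\E\max_{1\le t\le T}|e_t|-\E_{\pi_g}|e_T|.
\end{equation}
Neither bound requires calibration.
\end{theorem}

In \eqref{eq:min}, errors at intermediate steps are measured under $\piref$, which generates the critic's training data. Only the last error is measured under the new policy.

\begin{remark}
The mean has no such property. Start with $n$ forced steps of value $1-\varepsilon$ and critic value $1$. With probability $\varepsilon$, end in one further step with reward and critic value $0$. Otherwise take $n$ further steps of value $1$ and critic value $1-\varepsilon$. For $n>2/\varepsilon$ the incorrect response has the larger mean, so a filter lowers the value from $1-\varepsilon$ to $0$.
\end{remark}

\subsection{Use as a Value Function}

Write $sa$ for the state reached from $s$ by the action $a$. Given a critic, DAPO forms $\hat A(s,a)=c(sa)-\E_{a'\sim\piref(\cdot|s)}c(sa')$. Its population update chooses $\pi(\cdot|s)$ to minimize
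\begin{equation}\label{eq:dapo}
\E_{a\sim\nu(\cdot|s)}\Big[\Big(\frac{\hat A(s,a)}{\beta}-\log\frac{\pi(a|s)}{\piref(a|s)}\Big)^2\Big].
\end{equation}
We take $\nu=\piref$. In the instance below this is uniform, as is the sampling distribution used in the experiments of \cite{dapo}. The true advantage is $A(s,a)=V(sa)-V(s)$.

\begin{theorem}\label{thm:mirror}
Let $L\ge12$ be a multiple of $4$ and let $n\ge1$. There is an instance with deterministic transitions, at most $n+1$ steps and $p=1/2$, and a critic for it, with the following properties.
\begin{enumerate}
\item[(a)] The critic is calibrated and $|c-V|\le2/L$ everywhere. At each nonterminal state, either $\hat A(s,\cdot)=0$ or $\hat A(s,\cdot)=-A(s,\cdot)$.
\item[(b)] For every $\beta>0$, with $\kappa=\min\{1/2,\,1/(2\beta L)\}$, the DAPO update has value at most
\begin{equation}\label{eq:collapse}
\frac4L+\frac{3L}{\kappa n}+6\Big(\frac{3-\kappa}{3+\kappa}\Big)^{L/2}.
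\end{equation}
For $\beta\ge1/L$ this is at most $4/L+6\beta L^2/n+6e^{-1/(6\beta)}$.
\item[(c)] If $\beta\ge1/L$ and $n\ge L^3$, then RL on $\min_tc_t$, with the same critic and the same $\beta$, has value at least $1-4/L-34e^{-1/(4\beta)}$.
\end{enumerate}
\end{theorem}

The critic in this theorem follows the true value through increments that all siblings share. Subtracting the sibling mean removes those increments, and what remains points the wrong way. Recalibration cannot help, since the critic is already the best predictor of $r$ from its own outputs.

\begin{remark}[The horizon has the right order]
For $1/L\le\beta\le0.02$, part (b) gives a constant loss at a horizon of order $\beta/\varepsilon^2$, where $\varepsilon=2/L$. No horizon of smaller order suffices. The proof of the improvement theorem in \cite{dapo} shows that, for any target centered under $\piref$, the minimizer of \eqref{eq:dapo} satisfies $\E_{a\sim\pi}\hat A\ge\beta\,\KL(\pi,\piref)$ at each state. With $d=\|\pi(\cdot|s)-\piref(\cdot|s)\|_1$, Pinsker's inequality gives $\E_{a\sim\pi}A\ge\beta d^2/2-\varepsilon d\ge-\varepsilon^2/(2\beta)$. The loss over $H$ steps is therefore at most $H\varepsilon^2/(2\beta)$.
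\end{remark}

\begin{remark}[The advantage gap filter]
The implementation in \cite{dapo} skips states whose advantage gap is below $0.1$. For $L>20$ it skips every state of our instance, so it neither loses nor gains. For $L=20$ it keeps all states with $\hat A\neq0$, and \eqref{eq:collapse} is below $0.42$ when $\beta\le0.05$ and $n\ge10^4$.
\end{remark}

\section{Discussion, Limitations, and Future Work}

A critic can serve as a process reward without giving up monotonic improvement. Theorems \ref{thm:main} and \ref{thm:stoch} identify the rules for which this holds, and Theorems \ref{thm:robust} and \ref{thm:mirror} show that such a reward can withstand critic errors that defeat an advantage update.

The results have four limitations. First, they concern exact optimization over unrestricted policies, and we report no experiments. Second, calibration for each prompt and uniform accuracy are assumptions that a trained network need not satisfy. Third, safety does not imply that a dense score beats the last value, which is the best predictor of the reward under calibration. Our results say which dense scores may be used when they are wanted for credit assignment. Fourth, Theorem \ref{thm:main} quantifies over all selections and histories. We have not classified the nonmonotone scores that are safe for RL alone under deterministic transitions, or the scores that are safe only from the prompt. These classifications, and an extension of Theorem \ref{thm:robust} to order-dependent scores, are left for future work.

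\appendix
\newpage
\begin{center}\Large\textbf{Appendix}\end{center}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
Let $v$ be a possibly empty word. Say that $0$ is \emph{admissible} at $v$ if no occurring word $vu$ with $u$ low belongs to $U$. Say that $1$ is admissible at $v$ if every occurring word $vu'$ with $u'$ high belongs to $U$. By hypothesis, at least one of the two is admissible at each $v$.

Let $B_v$ be the event that $C$ strictly extends $v$, and put $I=\one\{C\in U\}$. We claim that
\begin{equation}\label{eq:induction}
\E\big[(r-m)(I-\alpha)\one_{B_v}\big]\ge0\qquad\text{whenever $\alpha$ is admissible at $v$.}
\end{equation}
The case of the empty word is the lemma. We use downward induction on the length of $v$. For long $v$ the event $B_v$ is empty. In general, $B_v$ is the disjoint union of the events $\{C=va\}$ and $B_{va}$ over the next value $a$. We show that each such event of positive probability contributes a nonnegative amount.

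By calibration, $\{C=va\}$ contributes
\[
\Pp(C=va)\,(a-m)\,(\one\{va\in U\}-\alpha).
\]
If $\alpha=1$ and $a>m$, or if $\alpha=0$ and $a\le m$, the last factor vanishes by admissibility. In the other two cases the last two factors are both nonpositive or both nonnegative.

For $B_{va}$, choose $\alpha'$ admissible at $va$ with $(a-m)(\alpha'-\alpha)\ge0$. Such a choice exists. If $\alpha=1$ and $a>m$, then $au'$ is high whenever $u'$ is, so $\alpha'=1$ is admissible. Likewise $\alpha'=0$ is admissible if $\alpha=0$ and $a\le m$. In the other two cases any admissible $\alpha'$ works. By calibration, the contribution of $B_{va}$ is
\[
\E\big[(r-m)(I-\alpha')\one_{B_{va}}\big]+\Pp(B_{va})\,(a-m)(\alpha'-\alpha).
\]
The first term is nonnegative by induction, and the second by the choice of $\alpha'$. This proves \eqref{eq:induction}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hack}}
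\begin{proof}
(a) Give the root two equally likely actions. One begins a forced path of $j$ steps with reward $a$, and the other a forced path of $k$ steps with reward $b$. The exact critic produces the words $a^j$ and $b^k$. The worse response has the larger score, so each stated selection gives it probability more than $1/2$.

For (b) and (c), we first realize a proper word $u=(u_1,\dots,u_\ell)$ in a small tree. Fix $\eta>0$, and take a path of states with intended values $u_1,\dots,u_\ell$ that ends with reward $u_\ell$. If $u_{t+1}=u_t$, make the step forced. Otherwise $u_t\in(0,1)$, because $u$ is proper. In that case add a second child. It is a leaf whose reward is within $\eta$ of $u_t$, strictly on the side opposite to $u_{t+1}$. Choose the two positive reference probabilities so that the mean is $u_t$. In this tree the exact critic produces $u$ with positive probability, and all rewards lie in $[\min u-\eta,\max u+\eta]$.

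Let the root lead to this tree with probability $q$, and to a leaf of reward $m$ with probability $1-q$. Then $p\to m$ as $q\to0$.

(b) For small $\eta$ and $q$, every reward in the tree of $u$ is less than $p$. Since $F(wu)>F(wm)$, all responses of maximal score lie in that tree. RL concentrates on them as $\beta\to0$.

(c) For small $\eta$ and $q$, every reward in the tree of $u$ exceeds $p$. Consider the filter that keeps the responses with score at least $F(wm)$. It keeps the leaf of reward $m$ and removes a nonempty set of responses, all with reward above $p$. Its value is therefore less than $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Exact critics are calibrated, so (i) implies (ii).

Suppose that (iii) fails, so that $F(wu)>F(wu')$ for proper words with $\max u<\min u'$. Choose $m$ strictly between these two numbers. Then $F(wu)>F(wm)$ or $F(wu')<F(wm)$. Lemma \ref{lem:hack}(b) or (c) shows that (ii) fails.

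Suppose that (iii) holds. Fix an instance, a calibrated critic, a history $w$ and a threshold $x$. Apply Lemma \ref{lem:key} with $m=p$ and $U=\{u:F(wu)>x\}$. Its hypothesis follows from \eqref{eq:sep} with the prefix $wv$, because suffixes of occurring words are proper. Either case of the lemma gives $\E[(r-p)\one\{C\in U\}]\ge0$. Thus every filter has value at least $p$, and so does every mixture of filters.
\end{proof}

\subsection{Proof of Corollary \ref{cor:classes}}
\begin{proof}
Suppose that RL on $F$ never lowers the value when the critic is exact. This holds in particular if $F$ is safe. Lemma \ref{lem:hack}(a) gives $F(wa^j)\le F(wb^k)$ whenever $a<b$. Taking $j,k\in\{1,2\}$ and using continuity, we obtain
\begin{equation}\label{eq:stutter}
F(waa)=F(wa),\qquad\text{and $F(wa)$ is nondecreasing in $a$.}
\end{equation}
The necessity arguments for (a), (b) and (c) use only this supposition, which proves the last sentence of the corollary.

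(a) Necessity is \eqref{eq:stutter}. Conversely, let $a=\max u<b=\min u'$. Monotonicity and invariance under repetition give
\[
F(wu)\le F(wa^{|u|})=F(wa)\le F(wb)=F(wb^{|u'|})\le F(wu'),
\]
so $F$ is separated.

(b) Sufficiency follows from (a). Conversely, symmetry and \eqref{eq:stutter} show that $F$ is monotone and depends only on the set of entries. Let $a=\min u$ and $b=\max u$. Then $F(u)=F(uab)$ lies between $F(a^{|u|}ab)$ and $F(b^{|u|}ab)$, both of which equal $F(ab)$.

(c) The displayed scores are safe by (a). Conversely, put $h_{T-1}=\gamma_{T,T}$. By \eqref{eq:stutter}, $h_t\ge0$ and
\[
F(wab)=F(wa)+h_{|w|+1}(b-a).
\]
Induction on the length gives the displayed form. For $0<a<b<1$ we have
\[
F(wab)-F(wb)=(h_{|w|+1}-h_{|w|})(b-a).
\]
If this were positive, then $F(wab)>F(wm)$ for some $m>b$, and Lemma \ref{lem:hack}(b) would contradict the supposition. Hence $h_t$ is nonincreasing.

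(d) By \eqref{eq:sep}, $F(0)\le F(u)\le F(1)$ for every word $u$ with entries in $(0,1)$. Repeating a cycle arbitrarily often shows that $\rho$ sums to zero around every cycle in $(0,1)$. Put $\phi(b)=\rho(1/2,b)$. The cycles $(1/2,b)$ and $(1/2,a,b)$ give $\rho(a,b)=\phi(b)-\phi(a)$. This extends to the endpoints because $\rho(a,b)=F(ab)-F(a)$ is continuous.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}
\begin{proof}
(a) A running mean also satisfies $\min u\le F(u)\le\max u$, by induction. Take $m=x$ and $U=\{F>x\}$ in Lemma \ref{lem:key}. No low word is in $U$, and every high word is. For a safe score, the hypothesis of the lemma follows from \eqref{eq:sep}. For a running mean, it remains to check nonempty $v$. If $F(v)\le x$, appending a low word keeps the score at most $x$. If $F(v)>x$, appending a high word keeps it above $x$. So the hypothesis holds, and both cases of the lemma apply:
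\[
\E\big[(r-x)\one\{F(C)>x\}\big]\ge\max\{0,p-x\}.
\]
Dividing by $\Pp(F(C)>x)\le1$ proves (a).

(b) By (a), $\E[(r-\max\{p,z\})\one\{F(C)>z\}]\ge0$ for every $z$. Letting $x$ increase to $z$ gives the same inequality for the event $\{F(C)\ge z\}$. Fix a candidate and condition on the others, whose largest score is $z$. As a function of its own response, the probability that the candidate wins is a convex combination of $\one\{F(C)>z\}$ and $\one\{F(C)\ge z\}$. When it wins, $F_{(2)}=z$. Summing over the candidates proves (b).

(c) Write $e^{F/\beta}=\beta^{-1}\int_{\mathbb R}\one\{F>x\}e^{x/\beta}\,dx$. By (a),
\[
\E\big[r\,e^{F/\beta}\big]\ \ge\ \E\Big[\frac1\beta\int_{-\infty}^{F}x\,e^{x/\beta}\,dx\Big]=\E\big[(F-\beta)e^{F/\beta}\big].
\]
Divide by $\E e^{F/\beta}$. The lower bound $p$ is contained in (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:stoch}}
\begin{proof}
\emph{(i) implies (ii).} Fix a history $w$. Consider a root with two equally likely actions, below which every nonterminal state has a single action. The first action starts a random process with mean reward $a$ and expected score $S$. The second ends at once with reward $b$. RL favors the action with the larger expected score, so (i) gives
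\[
\big(S-F(wb)\big)(a-b)\ge0\qquad\text{for all }b\in[0,1].
\]
For $a\in(0,1)$, letting $b$ approach $a$ from both sides gives $S=F(wa)$.

First take the process to be a one-step lottery on rewards $0$ and $1$. This shows that $F(wa)$ is affine in $a$, with slope $h(w)=F(w1)-F(w0)$. The displayed inequality gives $h(w)\ge0$. Next take it to be a forced path of two steps. This shows that $F(waa)=F(wa)$. Both identities extend to the endpoints by continuity. Consequently
\[
F(wab)=F(wa)+h(wa)(b-a),
\]
which gives \eqref{eq:stopped} by induction on the length. For $0<a<b<1$,
\[
F(wab)-F(wb)=\big(h(wa)-h(w)\big)(b-a).
\]
If this were positive, then $F(wab)>F(wm)$ for some $m>b$, and Lemma \ref{lem:hack}(b) would contradict (i). Thus $h(wa)\le h(w)$ for $a\in(0,1)$, and for the endpoints by continuity.

\emph{(ii) implies (i).} Put $h_t=h(wc_1\cdots c_t)$, with $h_0=h(w)$, and
\[
G_t=\sum_{j=t}^{T-1}h_j(V_{j+1}-V_j).
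\]
The critic is exact, so $F(wC)-G_t$ is determined by $s_t$. Also $\E[G_t\mid s_t]=0$, because $V_j$ is a martingale under $\piref$. By backward induction, the maximizer $\pi$ of \eqref{eq:rl} is optimal from every state. Comparing it with $\piref$ gives
\begin{equation}\label{eq:subgame}
\E_\pi[G_t\mid s_t]\ \ge\ \beta\,\E_\pi\Big[\sum_{j=t}^{T-1}\KL\big(\pi(\cdot|s_j),\piref(\cdot|s_j)\big)\,\Big|\,s_t\Big]\ \ge\ 0 .
\end{equation}
Summation by parts gives
\[
h_t(r-V_t)=G_t+\sum_{j=t+1}^{T-1}(h_{j-1}-h_j)(r-V_j).
\]
Let $D=V^\pi-V$. The event $\{j<T\}$ and the factor $h_{j-1}-h_j$ are determined by the first $j$ steps. Taking expectations, we get
\begin{equation}\label{eq:abel}
h_t\,D(s_t)=\E_\pi[G_t\mid s_t]+\E_\pi\Big[\sum_{j=t+1}^{T-1}(h_{j-1}-h_j)\,D(s_j)\,\Big|\,s_t\Big].
\end{equation}
We show that $D\ge0$ by induction from the leaves, where $D=0$. If $h_t>0$, both terms on the right of \eqref{eq:abel} are nonnegative. If $h_t=0$, then $G_t=0$. In that case \eqref{eq:subgame} forces $\pi=\piref$ from $s_t$ onward, so $D(s_t)=0$. Finally, \eqref{eq:abel} and \eqref{eq:subgame} at $t=0$ give \eqref{eq:gain}.
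\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}
\begin{proof}
Both bounds are preserved under mixtures, so it suffices to treat a filter. Let $\mu_t$ and $M_t$ be the minimum and maximum of $c_1,\dots,c_t$. By Corollary \ref{cor:classes}(b), for any history, the filter keeps a response exactly when $(\mu_T,M_T)$ lies in a coordinatewise increasing subset $\mathcal U$ of $\{(\mu,M):0\le\mu\le M\le1\}$. This set is nonempty, so it contains $(1,1)$.

Let $x=\inf\{a:(a,a)\in\mathcal U\}$ and $I_t=\one\{(\mu_t,M_t)\in\mathcal U\}$. Monotonicity gives
\[
(\mu,M)\in\mathcal U\ \Longrightarrow\ M\ge x,\qquad\qquad(\mu,M)\notin\mathcal U\ \Longrightarrow\ \mu\le x .
\]
The indicator $I_t$ can rise only at a new maximum, and then $c_t=M_t\ge x$. It can fall only at a new minimum, and then $c_t=\mu_t\le x$.

Let $\sigma$ be the first $t\ge1$ such that $(y,c_t)\in\mathcal U$ for some $y\le x-2\varepsilon$, with $\sigma=\infty$ if there is none. Put
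\[
W=(r-x+3\varepsilon)\,I_T,\qquad X_t=V_t-x+\varepsilon .
\]

Suppose that $\sigma\le T$. Then $c_\sigma\ge x$, so $X_\sigma\ge0$. After time $\sigma$, a fall of $I_t$ requires $c_t=\mu_t<x-2\varepsilon$, and hence $X_t\le0$. A rise requires $X_t\ge0$. Thus $X_tI_t\ge X_tI_{t-1}$ for $t>\sigma$, and $X_tI_t$ is a submartingale from time $\sigma$ onward. Since $W\ge X_TI_T$,
\begin{equation}\label{eq:sigma}
\E[W\mid s_\sigma]\ge X_\sigma I_\sigma\ge0 .
\end{equation}
Suppose instead that $\sigma=\infty$ and $I_T=1$. Since $M_T$ is one of the values $c_t$, we have $\mu_T>x-2\varepsilon$. Then $r\ge c_T-\varepsilon>x-3\varepsilon$. So $W\ge0$ on $\{\sigma=\infty\}$. Together with \eqref{eq:sigma}, this gives
\begin{equation}\label{eq:before}
\E[W\mid s_t]\ge0\qquad\text{whenever }0\le t\le\min\{\sigma,T\}.
\end{equation}

Let $\tau$ be the first $t\ge1$ at which $I_t=0$, $t=\sigma$ or $t=T$. We claim that $\E[W\mid s_\tau]\ge V_\tau-x-\varepsilon$. If $I_\tau=0$, then $c_\tau\le x$, so the right side is nonpositive and \eqref{eq:before} applies. If $I_\tau=1$ and $\tau=\sigma$, the claim follows from \eqref{eq:sigma}. If $I_\tau=1$ and $\tau=T$, it follows from the definition of $W$.

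Optional stopping gives $\E W\ge p-x-\varepsilon$, and \eqref{eq:before} gives $\E W\ge0$. Therefore
\[
\E[r\mid I_T=1]=x-3\varepsilon+\frac{\E W}{\Pp(I_T=1)}\ \ge\ x-3\varepsilon+\E W\ \ge\ p-4\varepsilon .
\]

For $F=\min$, a filter of positive probability keeps an event $B=\{\mu_T>x\}$. Let $\tau$ now be the first $t\ge1$ with $c_t\le x$, or $T$ if there is none. Then $B=\{c_\tau>x\}$, so
\[
\E[c_\tau\mid B]\ \ge\ \E c_\tau\ \ge\ p-\E\max_t|e_t|.
\]
On $B$ we have $\tau=T$ and $r\ge c_\tau-|e_T|$. This proves \eqref{eq:min}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mirror}}
\begin{proof}
\emph{Construction.} The reference policy is uniform at every state. Each state below the root carries an integer $Y$ and an offset $J\in\{-1,0,1\}$. Put $Z=Y-2J$. The first action chooses $J$ and sets $Y=L/2+2J$, so that $Z=L/2$. Every later action is a \emph{move} $\xi\in\{-1,1\}$. It replaces $Y$ by $Y+\xi$, and $J$ by the point $J'$ of $\{-1,0,1\}$ nearest to $J+\xi$. The resulting change $\zeta$ in $Z$ is as follows.
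\[
\begin{array}{c|cccccc}
(J,\xi)&(-1,-1)&(-1,1)&(0,-1)&(0,1)&(1,-1)&(1,1)\\\hline
(J',\zeta)&(-1,-1)&(0,-1)&(-1,1)&(1,-1)&(0,1)&(1,1)
\end{array}
\]
The response ends when $Z$ reaches $2$ or $L-2$, or after $n$ moves. The reward is $Y/L$, which lies in $[0,1]$. The critic is $Z/L$, and $1/2$ at the root.

(a) Under $\piref$, $Y$ is a martingale, so $V=Y/L$ and $p=1/2$. Hence $|c-V|\le2/L$.

The table is a bijection of $\{-1,0,1\}\times\{-1,1\}$. So if $J$ is uniform given the past values of $Z$, then $(J',\zeta)$ is uniform given them. By induction, $Z$ is a simple symmetric random walk, and $J$ is uniform given the values of $Z$ so far. These values also determine whether the response has ended. The conditional mean of $r$ given them is therefore $(Z+2\E J)/L=c$, which is calibration.

At the root and when $J=\pm1$, all children have the same critic value, so $\hat A=0$. When $J=0$, we have $\hat A=-\xi/L=-A$.

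(b) DAPO leaves the policy unchanged wherever $\hat A=0$. At a state with $J=0$, let it give probability $(1+k)/2$ to $\xi=-1$, and put $\eta=1/(\beta L)$. Then $k$ minimizes
\[
\big(\eta-\log(1+k)\big)^2+\big(\eta+\log(1-k)\big)^2
\]
over $(-1,1)$. This function diverges at both endpoints, so its derivative vanishes at a minimizer:
\[
2\eta=(1-k)\log(1+k)-(1+k)\log(1-k).
\]
The right side is nonpositive for $k\le0$. For $0<k\le1/2$ it is at most $k+(1+k)k/(1-k)\le4k$. Hence $k\ge\min\{1/2,\eta/2\}=\kappa$.

We bound the contributions of the three ways of ending under this policy. First, a response ending at $Z=2$ has reward at most $4/L$.

Second, the nonnegative quantity $Y+\frac{2\kappa}3|J|$ has mean at most $L$ after the first action. Its expected change in one move is $-k+2\kappa/3\le-\kappa/3$ when $J=0$, and $-\kappa/3$ when $J=\pm1$. The expected number of moves is thus at most $3L/\kappa$. By Markov's inequality, all $n$ moves are used with probability at most $3L/(\kappa n)$.

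Third, put $\theta=(3+\kappa)/(3-\kappa)\in(1,7/5]$ and
\[
\phi(0)=1,\qquad\phi(1)=\frac1{\theta(2-\theta)},\qquad\phi(-1)=\frac{\theta^2}{2\theta-1}.
\]
All three numbers are at least $1$. The process $\theta^Y\phi(J)$ is a supermartingale. For $J=\pm1$ this follows from
\[
\tfrac12\big(\theta\phi(1)+\theta^{-1}\big)=\phi(1),\qquad\tfrac12\big(\theta^{-1}\phi(-1)+\theta\big)=\phi(-1).
\]
For $J=0$ it follows from $k\ge\kappa$, since
\[
\frac{1-k}2\,\theta\phi(1)+\frac{1+k}2\,\theta^{-1}\phi(-1)
=\frac{1-k}2\cdot\frac{3-\kappa}{3(1-\kappa)}+\frac{1+k}2\cdot\frac{3+\kappa}{3(1+\kappa)}
\]
is decreasing in $k$ and equals $1$ at $k=\kappa$. After the first action the process has mean
\[
\frac{\theta^{L/2}}3\Big(\frac\theta{2-\theta}+1+\frac1{2\theta-1}\Big)\le\frac{13}9\,\theta^{L/2}.
\]
At $Z=L-2$ it is at least $\theta^{L-4}$. The probability of ending there is therefore at most $\frac{13}9\theta^{4-L/2}\le6\theta^{-L/2}$.

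Adding the three bounds gives \eqref{eq:collapse}. For $\beta\ge1/L$, substitute $\kappa=1/(2\beta L)$ and use $\log\theta\ge2\kappa/3$.

(c) Under $\piref$, the walk $Z$ without a time limit reaches $\{2,L-2\}$ in expected time at most $L^2/4$ from any starting point. Each block of $L^2/2$ moves thus ends the response with conditional probability at least $1/2$. Since $n\ge L^3$, neither endpoint is reached with probability at most $4^{-L}$.

RL multiplies the reference probabilities by $e^{\mu_T/\beta}$, where $\mu_T=\min_tc_t\le1/2$, and normalizes. Responses that reach neither endpoint have total weight at most $4^{-L}e^{L/2}\le1$. Responses that end at $Z=2$ have total weight at most $e^{2/(\beta L)}\le e^2$.

By the gambler's ruin formula, the walk without a time limit reaches $L-2$ before $L/4$ with probability $(L/4)/(3L/4-2)\ge1/3$. It does so within $n$ moves with probability at least $1/3-4^{-L}\ge1/4$. These responses have total weight at least $e^{1/(4\beta)}/4$. The new policy therefore fails to end at $Z=L-2$ with probability at most
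\[
4(1+e^2)\,e^{-1/(4\beta)}\le34\,e^{-1/(4\beta)}.
\]
Every response ending at $Z=L-2$ has reward at least $1-4/L$, which completes the proof.
\end{proof}

\end{document}
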